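# Deciding Quantum Hoare Triples for All Widths and All Oracles: Two Loop-Free Fragments with Exact Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Tagba and Potanin translate the Qafny quantum proof system into Hoare logic with arrays, but give no procedure for discharging the resulting obligations. We prove that quantum Hoare triples are decidable for two classes of loop-free programs. In both classes the registers share one symbolic width $n$ and the pre-condition gives the input state as a symbolic sum. The post-condition is a polynomial identity in the output amplitudes, such as an exact state or an exact probability. Validity is decided for all $n$ at once, and for all values of the unknown functions, permutations, input states and unitary gates in the triple.

The first class has Hadamard transforms and finite-state bit-vector arithmetic, and it allows oracle promises given by tree automata. Its validity problem is PSPACE-complete. It therefore reduces in polynomial time to the validity, at all widths, of a classical bit-vector formula without sums or arrays. The second class has any number of quantum Fourier transforms, equality tests, and modular linear arithmetic with symbolic coefficients. Its validity problem reduces to the first-order theory of the 2-adic numbers. Both results rest on a small-model theorem for oracles. Adding Fourier transforms on register prefixes to the first class makes validity undecidable.

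## 1 Introduction

A quantum algorithm is meant to work on registers of every width and with every oracle that meets its promise. Testing covers neither quantifier. Such algorithms are therefore verified in systems like Qafny [2, 3] and Qbricks [4], with the help of lemmas about sums.

Li, Tagba and Potanin [1] ask whether this task is harder than verifying a classical program. They translate Qafny into Hoare logic with arrays and bound the size of the translated conditions. Their bound leaves open whether a classical verifier can decide those conditions.

The obstacle is interference. Already the Deutsch–Jozsa algorithm requires
$$\forall n\ \ \forall\text{ balanced } f:\{0,1\}^n\to\{0,1\}.\qquad \sum_x(-1)^{f(x)}=0 .$$
In longer programs the sums are nested, and the oracle is read at positions computed from summation variables and from earlier reads. The usual decidable array theories do not contain such formulas. Automata-based quantum verifiers [6, 7] handle all widths, but for circuits whose gates are given.

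This paper removes the arrays first and the sums second. What remains is a question about finite automata or about the 2-adic numbers, according to the transform that the program uses.

### 1.1 Contributions and Roadmap

All results concern the loop-free programs and exact specifications defined in Section 4.

- We prove that a false triple has a counterexample in which every oracle is sparse (Section 6). This covers functions, permutations, states, unitaries, tables constrained by tree automata, and real arrays constrained by array properties.
- We decide triples with Hadamard transforms and finite-state arithmetic (Section 7.1). Without the real arrays, the problem has exactly the complexity of its classical, oracle-free special case. For this class, the thesis of [1] holds as a polynomial-time reduction to a decidable theory.
- We decide triples with quantum Fourier transforms (QFTs), equality tests and modular linear arithmetic, with no bound on the number of transforms (Section 7.2).
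- We show that the first class becomes undecidable if inequalities or QFTs on prefixes are added (Section 7.3).

## 2 Background

***Words and Scalars.*** Let $n\ge1$ and $N=2^n$. We identify $W=\{0,1\}^n$ with $\{0,\dots,N-1\}$ and with $\mathbb Z/N$. Bit $i$ of $x$ is $x[i]$, and $x[0]$ is least significant. We write $[P]$ for the 0/1 truth value of $P$. Constants come from $K=\mathbb Q(\zeta)$, where $\zeta=\exp(\pi i/4)$. This field contains $i$ and $\sqrt2$.

***Weighted Automata.*** A weighted automaton consists of a row vector $L$, a column vector $R$, and a square matrix $M(b)$ for each $b\in\{0,1\}^k$. On $\bar x\in W^k$ its value is
$$L\,M(\bar x[n-1])\cdots M(\bar x[0])\,R .$$
Transposition reverses the reading direction. Examples are $2^{-n/2}(-1)^{x\cdot y}$, the integer value of $x$, and the indicator of a relation accepted by a deterministic finite automaton (DFA).

***The 2-adic Numbers.*** We write $\mathbb Q_2$, $\mathbb Z_2$ and $\operatorname{ord}$ for the 2-adic field, its integers and its valuation. The function $e(t)=\exp(2\pi it)$ on dyadic rationals extends to a character of $\mathbb Q_2$ with kernel $\mathbb Z_2$. A unit is a square exactly when it is $1$ modulo $8$.

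We use three classical results.

- **(F1)** The first-order theory of the real field is decidable [8].
- **(F2)** The first-order theory of the valued field $\mathbb Q_2$, with a sort for the ordered value group $\mathbb Z$, is decidable [9].
- **(F3)** Every quadratic form over $\mathbb Q_2$ in $r$ variables is equivalent under $GL_r(\mathbb Z_2)$ to a sum of forms $ax^2$, $axy$ and $a(x^2+xy+y^2)$ in disjoint variables, with $a\in\mathbb Q_2$ [10, Ch. 8]. The radical of a degenerate form splits off as blocks with $a=0$.

## 3 Overview

Our running example is the balanced case of Deutsch–Jozsa. The balanced functions are exactly the maps $f(x)=\pi(x)[0]$ with $\pi$ a permutation of $W$. The amplitude of outcome $0$ is
$$F(\pi)=\frac1N\sum_x\sum_y[\pi(x)=y]\,(-1)^{y[0]},$$
and we must show that it always vanishes.

Each summand reads one cell of $\pi$. For disjoint transpositions $\sigma,\tau$ this gives
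$$F(\pi)-F(\pi\sigma)-F(\pi\tau)+F(\pi\sigma\tau)=0 .$$
If $\pi$ moves more than three points, we can choose $\sigma,\tau$ so that the other three permutations move fewer. It is therefore enough to check permutations that move at most three points. A few words describe such a permutation, whatever $n$ is. Once these words replace $\pi$, a weighted automaton computes the sum, and linear algebra decides whether it vanishes for all $n$.

**The main theorems.** Section 4 defines the Hadamard dialect, the Fourier dialect and the kinds of array. Section 5 assigns to each triple a *degree* $d$, which is at most polynomial in its size.

**Theorem 1 (Sparse Counterexamples).** *In either dialect, a triple of degree $d$ that fails at width $n$ also fails at width $n$ with arrays of the following form.*

1. *Each function and each amplitude array has at most $d$ nonzero cells.*
2. *Each permutation moves at most $3d$ points.*
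3. *Each unitary fixes all but at most $d(2d+2)$ basis vectors.*
4. *Each regular array has a run whose transitions, outside $d$ root-to-leaf paths, depend only on the height and the state.*
5. *Each ordered array is a step function with at most $2d$ jumps, apart from jumps at the parameters of its promise.*

**Theorem 2 (Hadamard Dialect).** *Validity of triples in the Hadamard dialect is decidable, and an invalid triple of size $s$ fails at some width $n\le2^{\mathrm{poly}(s)}$.*

*Without ordered arrays, validity is PSPACE-complete. In that case a triple can be translated in polynomial time to a quantifier-free formula over $0$, $1$, $+$, bitwise operations and equality, which holds at all widths exactly when the triple is valid.*

**Theorem 3 (Fourier Dialect).** *From a triple in the Fourier dialect one can compute a first-order sentence about the valued field $\mathbb Q_2$ that is true exactly when the triple is valid. Hence validity is decidable.*

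**Theorem 4 (Limits).** *Validity in the Hadamard dialect becomes undecidable, even without arrays, under either of these extensions:*

- *(a) post-conditions of the form $s\ge0$;*
- *(b) the QFT and its inverse on a register prefix $x[0,j)$, for symbolic $j\le n$.*

## 4 The Source Language

The language is modelled on loop-free Qafny. Variables range over $W$ and have two sorts: *indices*, which may be summed over, and *parameters*.

### 4.1 Arrays and Their Promises

A triple declares finitely many unknown arrays. Each has its own promise, which may mention parameters but no other array.

| Kind | Promise | Read |
|---|---|---|
| function $f:W^k\to W$ | none | $[f(\bar x)=y]$ |
| amplitude array $\alpha:W^k\to\mathbb C$, $k\ge0$ | none | $\alpha(\bar x)$ |
| permutation $\pi:W\to W$ | bijective | $[\pi(x)=y]$ |
| unitary $U:W^k\times W^k\to\mathbb C$ | $U^\dagger U=I$ | $U(\bar y,\bar x)$ |
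| regular array $a:W\to\Gamma$, with $\Gamma$ finite | a tree automaton | $[a(x)=\gamma]$ |
| ordered array $\beta:W\to\mathbb R^k$ | array properties | $\beta_j(x)$ |

***Regular Arrays.*** The promise consists of a finite state set $S\supseteq\Gamma$, a root state, parameters $p_1,\dots,p_r$, and transitions $\Delta\subseteq S\times\{0,1\}^r\times S\times S$. View $W$ as the leaves of the complete binary tree of height $n$, with the root branching on the top bit.

A *run* labels the nodes by states. The root carries the root state and the leaves carry letters of $\Gamma$. A node of height $h\ge1$ with label $s$ and child labels $s',s''$ must satisfy $(s,\bar p[h-1],s',s'')\in\Delta$. The promise says that $a$ is the leaf labelling of some run.

By [11], this covers every property of the table that is definable in monadic second-order logic over $(W,<)$.

***Ordered Arrays.*** Following [12], the promise is a finite conjunction of formulas $\forall\bar x.\ G\to V$. Here $G$ is a positive Boolean combination of atoms $x_i\le x_j$, $x_i\le p$ and $p\le x_i$, for parameters $p$. The formula $V$ is a quantifier-free formula of the ordered real field in the components of the $\beta(x_i)$ and $\beta(p)$. Sorted arrays and phase oracles of modulus one are examples.

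### 4.2 Terms and the Two Dialects

Terms $t$ denote complex numbers, expressions $E$ denote words, and guards $b$ denote truth values.
$$\begin{aligned}
t&::=\text{kernel}\mid\text{read}\mid t+t\mid t\cdot t\mid t^*\mid \textstyle\sum_x t\\
E&::=x\mid \mathit{op}(\bar E)\mid f(\bar E)\mid\pi(E)\mid\pi^{-1}(E)\mid\mathtt{ite}(b,E,E)\\
b&::=E=E\mid a(E)=\gamma\mid\neg b\mid b\wedge b
\end{aligned}$$
The star is complex conjugation. The arguments of kernels and reads are variables. A dialect fixes the kernels, the operations, and the hypotheses $\chi$ that may be placed on parameters.

***Hadamard Dialect.***

- Kernels are weighted automata over $K$.
- Operations are functions $W^k\to W$, defined for every $n$, whose graph is accepted by a DFA. They include constants, addition, comparison, bitwise operations and the inner product modulo 2.
- A hypothesis is an array-free guard.
- All six kinds of array are allowed.

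The size of a triple counts all its automata, written out in full.

***Fourier Dialect.***

- Kernels are the constants of $K$, the numbers $N^{\pm1/2}$, and $e(Q/N)$. Here $Q$ is an integer polynomial of degree at most 2 in the indices and of any degree in the parameters.
- Operations are affine maps modulo $N$ whose coefficients are integer polynomials in the parameters.
- A hypothesis is any first-order formula about the parameters in the ring $\mathbb Z/N$.
- The first four kinds of array are allowed.

### 4.3 Programs and Triples

A program acts on $n$-qubit registers $\bar x$. Each statement $\mu$ denotes a matrix $M_\mu(\bar y,\bar x)$.

| Statement | Matrix |
|---|---|
| $\bar x\leftarrow\bar E$ | $\prod_i[y_i=E_i(\bar x)]$ |
| $\mathtt{apply}\ t$ | $t(\bar y,\bar x)$ |
| $v:=\mathtt{measure}(x_i)$ | $[\bar y=\bar x]\,[x_i=v]$ |
| $\mathtt{if}\ (b)\ \mu$ | $[b(\bar x)]\,M_\mu(\bar y,\bar x)+[\neg b(\bar x)]\,[\bar y=\bar x]$ |
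| $\mu_1;\mu_2$ | $\sum_{\bar z}M_{\mu_2}(\bar y,\bar z)\,M_{\mu_1}(\bar z,\bar x)$ |

The statement $\mathtt{apply}$ covers phase oracles, unknown gates $U$ and their adjoints. In the Fourier dialect it covers the QFT, $N^{-1/2}e(xy/N)$, and its inverse. In the Hadamard dialect it covers Hadamard gates on the qubits selected by a mask parameter, and so on any symbolic range. The proofs do not require statements to be unitary.

Each measurement has its own outcome index $v$, which later statements may use. We do not renormalize after a measurement. For a physical program and a unit input vector, the squared norm of a branch is its probability.

A *triple* has the form
$$\Big\{\chi\ \wedge\ \bar x\mapsto\sum_{\bar z}t(\bar z)\,|\bar z\rangle\Big\}\ \ \mu\ \ \{s=0\}.$$
The term $s$ may use an extra atom $\psi(\bar v,\bar y)$, which denotes the final amplitude of $|\bar y\rangle$ on the branch with outcomes $\bar v$. The triple is *valid* if $s$ vanishes for every $n\ge1$, all values of the free variables that satisfy $\chi$, and all arrays that meet their promises.

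Typical post-conditions are the following.

- **Exact state:** $\psi(\bar v,\bar y)-t'(\bar v,\bar y)=0$.
- **Exact probability:** $\sum_{\bar v,\bar y}[b]\,\psi\psi^*-r=0$, for a term $r$.
- **Equality up to a scalar, or a product state across a cut:** the relevant $2\times2$ minors vanish.

Identities $s_1=0$ and $s_2=0$ combine into $s_1s_1^*+s_2s_2^*=0$.

**Example (Expressible Claims).** Each of the following is a triple, quantified over all widths.

- **Simon.** The functions with hidden shift $p$ are exactly $\pi(\min(x,x\oplus p))$. Every outcome of one round is orthogonal to $p$.
- **Amplitude amplification.** Let $U$ be unknown, and let $\Pi$ project onto $\{x:\pi(x)<p\}$, which is an arbitrary set of size $p$. Put $\theta=\|\Pi U|0\rangle\|^2$. One iteration sends $A\,\Pi U|0\rangle+B\,(I-\Pi)U|0\rangle$ to the state with coefficients $2m+A$ and $2m-B$, where $m=B(1-\theta)-A\theta$.
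- **Discrete logarithm in a cyclic group of order $2^n$.** The oracle is $\pi(x+py)$, where $\pi$ is an unknown encoding of the group. After the two QFTs, the outcomes satisfy $v_2=pv_1$.

The first two lie in the Hadamard dialect, and the third lies in the Fourier dialect.

## 5 The Intermediate Representation: Sum Identities

A *sum identity* has the form $\chi\Rightarrow F=0$, where $F$ is a term over declared arrays. A *counterexample at width $n$* consists of variable values satisfying $\chi$ and arrays meeting their promises, for which $F\neq0$.

**Lemma 5 (Translation).** *A triple can be translated in polynomial time to a sum identity in the same dialect with the same counterexamples.*

*Proof.* The graph $[y=\mathit{op}(\bar x)]$ is a kernel in the Hadamard dialect. In the Fourier dialect it is the term
$$N^{-1}\sum_z e\big(z(y-\mathit{op}(\bar x))/N\big).$$
In particular, equalities between variables and constants are terms.

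For an operation, function or permutation $g$, put
$$[y=g(\bar E)]=\sum_{\bar z}[y=g(\bar z)]\prod_i[z_i=E_i].$$
Read $[y=\pi^{-1}(z)]$ as $[\pi(y)=z]$. Atomic guards are flattened in the same way. Negation is $1-[b]$, and conjunction is a product. For $[y=\mathtt{ite}(b,E_1,E_2)]$ use
$$\sum_z\Big([z=0]+\big([z=1]-[z=0]\big)[b]\Big)\Big([z=1][y=E_1]+[z=0][y=E_2]\Big).$$
No rule duplicates a subexpression, so the terms have polynomial size.

The table of Section 4.3 now defines $M_\mu$ as a term of polynomial size. We obtain $F$ by substituting $\sum_{\bar z}M_\mu(\bar y,\bar z)\,t(\bar z)$ for $\psi(\bar v,\bar y)$ in $s$, renaming variables as needed. ∎

The *degree* of a kernel is 0 and that of a read is 1. Degrees add under products, take the maximum under $+$, and are unchanged by $\sum$ and conjugation. The degree $d$ of a triple is that of its term $F$, raised to 1 if necessary.

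## 6 Eliminating the Arrays

This section proves Theorem 1. Fix a counterexample. We simplify one array at a time, keeping the width, the variable values and the other arrays fixed. Thus $F$ is a function of the cells of one array.

Call a function of an array *$d$-local* if it is a finite sum of functions that each depend on at most $d$ cells. Expanding all sums and products shows that $F$ is $d$-local. For a complex-valued array, the same expansion shows that $F$ is a polynomial of degree at most $d$ in the entries and their conjugates.

**Lemma 6 (Disjoint Updates).** *Let $F$ be $d$-local, with $F(A)\ne0$. Consider $d+1$ updates that overwrite pairwise disjoint sets of cells with fixed values. Then some nonempty set $J$ of these updates produces an array $A^J$ with $F(A^J)\ne0$.*

*Proof.* Let $G$ depend on at most $d$ cells. Some update touches none of them. Adding or removing that update pairs off the terms of $\sum_J(-1)^{|J|}G(A^J)$, so this sum is zero. By linearity, $\sum_J(-1)^{|J|}F(A^J)=0$. The term for $J=\emptyset$ is nonzero, so another term is nonzero too. ∎

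The work for each kind of array is to find simplifying updates that preserve the promise in every combination.

We also give a *template* for each kind. It consists of a finite choice, fresh parameters, array-free terms that replace the reads, and a 0/1-valued term $\mathit{legal}$, which is 1 unless stated otherwise. Every legal instance must meet the promise, and the sparse array that we construct must be a legal instance.

### 6.1 Functions and Amplitude Arrays

**Lemma 7 (Small Support).** *A $d$-local function that is not identically zero is nonzero on an array with at most $d$ nonzero cells. If the array is complex and the function is a polynomial of degree at most $d$ in the real and imaginary parts, the values can be taken from*
$$G_d=\{a+bi: a,b\in\{0,\dots,d\}\}.$$

*Proof.* Take an array with $F\ne0$ and the fewest nonzero cells. If it has more than $d$ of them, apply Lemma 6 to $d+1$ updates that each clear one such cell. This contradicts minimality.

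On the remaining cells we have a nonzero polynomial of degree at most $d$ in each real variable. It cannot vanish on a grid with $d+1$ values per variable. ∎

***Templates.*** For a function, take parameters $\bar u_j,w_j$ for $j\le d$. Let $f(\bar x)$ be $w_j$ for the first $j$ with $\bar x=\bar u_j$, and $0$ if there is none. This is an $\mathtt{ite}$ expression, so Lemma 5 turns its graph into a term.

For an amplitude array, choose $r\le d$ and nonzero $c_1,\dots,c_r\in G_d$. Put $\alpha(\bar x)=\sum_{j\le r}c_j[\bar x=\bar u_j]$, and let $\mathit{legal}$ say that the $\bar u_j$ are distinct.

### 6.2 Permutations

**Lemma 8 (Few Moved Points).** *If $F(\pi)\ne0$ for some permutation, then this holds for one that moves at most $3d$ points.*

*Proof.* Take such a $\pi$ with the fewest moved points, and suppose that it moves more than $3d$. A cycle of length $\ell\ge2$ contains $\lfloor\ell/2\rfloor\ge\ell/3$ disjoint pairs $\{x,\pi(x)\}$. So there are $d+1$ disjoint pairs $\{x_j,y_j\}$ with $y_j=\pi(x_j)\ne x_j$.

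Let update $j$ exchange the contents of cells $x_j$ and $y_j$. Any set $J$ of updates gives a permutation. It keeps all the old fixed points and also fixes $y_j$ for each $j\in J$. Lemma 6 now contradicts minimality. ∎

***Template.*** Take a product of $3d$ transpositions $(u_j\,w_j)$, allowing $u_j=w_j$. Each factor is an $\mathtt{ite}$ expression. We compose their graphs by summing over intermediate values.

### 6.3 Unitaries

Unitarity is itself a condition on sums, so we cannot clear entries independently. We apply Lemma 6 to the eigenvalues first, and then to the eigenvectors. For $|\lambda|=1$ and a vector $\xi\neq0$, define the unitary
$$T(\lambda,\xi)=I+(\lambda-1)\frac{\xi\xi^\dagger}{\|\xi\|^2}.$$

**Lemma 9 (Sparse Unitaries).** *If $F(U)\ne0$ for some unitary, then this holds for a product of at most $d$ factors $T(\lambda,\xi)$ with two properties:*

- *$\lambda=(1+ik)/(1-ik)$ for some $k\in\{0,\dots,2d\}$;*
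- *$\xi$ has at most $2d+2$ nonzero entries, all in $G_{2d+2}$.*

*Proof.* Fix an orthonormal eigenbasis of $U$. The entries of $U$ are linear in the eigenvalues, so $F$ is a $d$-local function of the list of eigenvalues. Apply Lemma 6 repeatedly, with updates that set one eigenvalue to 1. This leaves at most $d$ eigenvalues different from 1. Hence $U=\prod_jT(\lambda_j,\xi_j)$ with at most $d$ factors.

This product is unitary for any $\lambda_j$ of modulus one and any nonzero $\xi_j$, orthogonal or not. We may therefore change these data one at a time.

On the unit circle, $F$ is a nonzero Laurent polynomial in $\lambda_j$ with exponents between $-d$ and $d$. It has at most $2d$ zeros, so one of the $2d+1$ listed values keeps $F\neq0$.

For $\xi=\xi_j$, every entry of $U$ and its conjugate is a quadratic form in $(\operatorname{Re}\xi,\operatorname{Im}\xi)$ divided by $\|\xi\|^2$. Therefore
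$$P(\xi)=\|\xi\|^{2d+2}F$$
is a nonzero homogeneous polynomial of degree $2d+2$. Lemma 7 gives a vector $\xi$ of the stated form with $P(\xi)\ne0$. Since $P(0)=0$, this vector is nonzero, and $F\ne0$ there. ∎

The product fixes every basis vector outside the supports of the $\xi_j$, as Theorem 1 asserts.

***Template.*** Choose the $\lambda_j$, and describe each $\xi_j$ by the amplitude template with bound $2d+2$ and $r\ge1$. Its positions are distinct, so $\|\xi_j\|^2$ is a known positive integer. Each factor is then an array-free term, and so is the matrix product.

### 6.4 Regular Arrays

Call $(h,s)$ *live* if the tree of height $h$ has a labelling with root $s$ that obeys $\Delta$ and has its leaves in $\Gamma$. For each live pair with $h\ge1$, fix one such labelling and call the labels of the root's children the *default* for $(h,s)$. The children are again live, so following defaults always produces a valid subtree. An inner node of a run is *exceptional* if it does not use its default.

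**Lemma 10 (Few Exceptional Paths).** *If $F(a)\ne0$ for the leaf labelling of some run, then this holds for a run whose exceptional nodes lie on $d$ root-to-leaf paths.*

*Proof.* Take such a run with the fewest exceptional nodes. Suppose that $d+1$ of them are pairwise incomparable. Let update $j$ replace the subtree at the $j$th node by the default subtree with the same root label.

These updates affect disjoint sets of leaves. Every nonempty set of them produces a run with fewer exceptional nodes, which contradicts Lemma 6.

So at most $d$ exceptional nodes have no exceptional proper descendant. Paths through these nodes cover all the others. ∎

***Template.*** Take parameters $z_1,\dots,z_d$ for the paths. For a node $\nu$, let $I(\nu)$ be the set of $j$ such that $z_j$ lies below $\nu$. Let $j(\nu)=\min I(\nu)$, with $\min\emptyset=0$.

In the run of Lemma 10, the child labels of $\nu$ are determined by its height, its label and $j(\nu)$. Indeed, a node with $j(\nu)=0$ uses the default, and each nonzero value of $j(\nu)$ occurs at most once per height. The run is thus described by tables
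$$\tau_h:\{0,\dots,d\}\times S\to S\times S\qquad(1\le h\le n).$$
Store $\tau_h$ in bit $h-1$ of polynomially many fresh parameters, decoding unused codes arbitrarily. Any paths and tables determine a labelling of the tree from the root down.

Two DFAs, reading from the top bit, complete the template.

- The DFA for $[a(x)=\gamma]$ follows the path to $x$. It stores the current label and $I(\nu)$, and it accepts if the last label is $\gamma$.
- The DFA for $\mathit{legal}$ stores the set of all pairs (label, $I(\nu)$) at the current height. It checks that every transition used lies in $\Delta$ and that the last labels lie in $\Gamma$.

The nonempty sets $I(\nu)$ at one height are disjoint, so the second DFA stores at most $d+|S|$ pairs. Both DFAs are therefore *succinct*: their states have polynomially many bits, and their transitions and acceptance conditions are computable in polynomial time.

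### 6.5 Ordered Arrays

Let $I_0$ consist of $0$ and the values of the parameters in the promise. For $I_0\subseteq I\subseteq W$, let $\lfloor x\rfloor_I$ be the greatest element of $I$ that is at most $x$, and put $\beta_I(x)=\beta(\lfloor x\rfloor_I)$.

Rounding is monotone and fixes $I_0$, so it preserves the truth of each guard $G$. Hence $\beta_I$ meets the promise whenever $\beta$ does. This is the projection argument of [12].

**Lemma 11 (Few Jumps).** *If $F(\beta)\ne0$, then $F(\beta_I)\ne0$ for some $I$ with $|I\setminus I_0|\le2d$.*

*Proof.* Since $\beta_W=\beta$, there is a minimal $I$ with $F(\beta_I)\neq0$. If $|I\setminus I_0|>2d$, choose $d+1$ elements of $I\setminus I_0$ of which no two are adjacent in $I$.

Deleting one such element $i$ overwrites the cells $x$ with $\lfloor x\rfloor_I=i$ by the value at the predecessor of $i$. None of these predecessors is among the chosen elements. The deletions are therefore disjoint updates, and a set $J$ of them produces $\beta_{I\setminus J}$. Lemma 6 contradicts minimality. ∎

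***Template.*** The *anchors* are $0$, the parameters of the promise, and $2d$ fresh parameters. Choose a total preorder on the anchors, and let $\mathit{legal}$ assert it. For representatives $u_0<\dots<u_m$ and real unknowns $c_{ij}$, put
$$\beta_j(x)=\sum_ic_{ij}\,[u_i\le x<u_{i+1}],$$
with no upper bound when $i=m$.

By rounding, this array meets the promise exactly when it does so with the quantified variables ranging over anchors. The preorder decides all the resulting guards. The promise thus becomes a quantifier-free real formula $\theta(\bar c)$, which we keep as a side condition.

### 6.6 Combining the Cases

*Proof of Theorem 1.* Apply Lemmas 7–11 to the arrays in turn. Changing one array affects neither the promise nor the sparse form of another. ∎

Now substitute the templates into $F$ and multiply by all the terms $\mathit{legal}$. Legal instances meet the promises, and the counterexample just constructed is a legal instance. This proves the following.

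**Lemma 12 (Array Elimination).** *A triple fails at width $n$ exactly when one of finitely many computable array-free sum identities does. Each identity is determined by a choice of polynomially many bits, from which its term is computable in polynomial time. Regular arrays contribute succinct DFAs. Ordered arrays contribute real unknowns subject to a computable side condition.*

## 7 Eliminating the Sums

### 7.1 Translating Hadamard Programs

Let $\chi\Rightarrow F=0$ be an identity from Lemma 12, with free word variables $\bar w$. Define
$$g(n)=\sum_{\bar w}[\chi]\,F\,F^* .$$
The summands are nonnegative. So $g(n)\neq0$ exactly when the identity fails at width $n$, for the given values of any real unknowns.

**Lemma 13 (Matrix Form).** *There are $L,M,R$ of dimension $D\le2^{\mathrm{poly}(s)}$ with $g(n)=LM^nR$, where $s$ is the size of the triple.*

*Proof.* We build a weighted automaton for each subterm, reading its free variables. Use the direct sum for $+$, the Kronecker product for multiplication, and entrywise conjugation for the star. A real unknown is a constant of dimension one.

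For $\sum_x$, replace the matrices $M(b,0)$ and $M(b,1)$, whose last argument is the bit of $x$, by $M(b,0)+M(b,1)$. Distributing the matrix product over these sums gives the sum over all $x\in W$.

The logarithm of the dimension is at most the total number of state bits of the kernels plus the number of additions. The closed term $g$ reads no variables, so it has a single transition matrix. ∎

*Proof of Theorem 2.*

**Width bound.** By the Cayley–Hamilton theorem, $g(1)=\dots=g(D)=0$ implies that $g(n)=0$ for all $n\ge1$. This holds for each value of the real unknowns. An invalid triple therefore fails at some $n\le D$.

**Decidability.** Each $g(n)$ is a computable polynomial in the real unknowns $\bar c$, with coefficients in $\mathbb Q(\sqrt2)$. For each choice in Lemma 12, use (F1) to decide
$$\exists\bar c.\ \theta(\bar c)\wedge\bigvee_{n=1}^{D}g(n)\ne0 .$$

**Polynomial space.** Suppose there are no ordered arrays. Each entry of $L,M,R$ is a sum of at most $2^{\mathrm{poly}(s)}$ products. Each product uses at most one entry, possibly conjugated, from each kernel occurrence.

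Let $\delta$ be the product of all denominators in all kernel occurrences. It has polynomially many bits. For $n\le D$, the number $\delta^{n+2}g(n)$ lies in $\mathbb Z[\zeta]$, and its four coefficients have at most $2^{\mathrm{poly}(s)}$ bits. A nonzero integer with $B$ bits has at most $B$ prime factors. So if $g(n)\ne0$, it remains nonzero modulo some prime $\ell\nmid\delta$ with polynomially many bits.

Enumerate the choices, the widths $n\le D$ and these primes, and compute in $\mathbb F_\ell[z]/(z^4+1)$. An entry of $L$, $M$ or $R$ is computed by recursion on the term. An entry of $M^n$ is computed from $M^{\lfloor n/2\rfloor}M^{\lceil n/2\rceil}$ by looping over the middle state. Both recursions have polynomial depth and store polynomially many bits per level. Hence validity is in PSPACE.

**Hardness and translation.** We recall the known encoding of space-bounded computation by bit-vectors [13]. Fix a deterministic polynomial-space machine and an input. Describe it by $k$-bit configurations, an initial configuration $c$, Boolean formulas $\mathit{next}_j$ for the next configuration, and an acceptance formula $\mathit{acc}$. Apply these formulas bitwise, and consider
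$$\bigwedge_{j\le k}\Big(x_j=c_j\ \big|\ \big({\sim}1\ \&\ \mathit{next}_j(x_1+x_1,\dots,x_k+x_k)\big)\Big)\ \Longrightarrow\ \mathit{acc}(\bar x)=0 .$$
The premise says that $\bar x[i]$ is the configuration at time $i$. The formula holds at all widths exactly when the machine never accepts.

Validity of such formulas is thus PSPACE-hard. It is a special case of our problem, since a guard $b$ can be asserted by the post-condition $1-[b]=0$. Applying the same encoding to a polynomial-space machine that accepts the invalid triples gives the stated translation. ∎

With a $k$-bit counter as the machine, the formula first fails at width $2^k$. So the width bound cannot be made polynomial.

### 7.2 Translating Fourier Programs

In this dialect the sums are quadratic Gauss sums whose coefficients depend on the parameters. For $g\in\mathbb Q_2[x_1,\dots,x_r]$ of degree at most 2, let
$$\mathcal J(g)=\int_{\mathbb Z_2^r}e(g(\bar x))\,d\bar x ,$$
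with Haar measure of total mass one. For $Q$ with integer coefficients,
$$\sum_{\bar x\in W^r}e(Q(\bar x)/N)=N^r\mathcal J(Q/N).$$

**Lemma 14 (Definable Gauss Sums).** *From $r$ one can compute a first-order formula in the coefficients of $g$ and in $\varepsilon\in\{0,1\}$, $k\in\mathbb Z$, $\rho\in\mathbb Q_2$ with the following property. For each $g$ it has a solution, and every solution satisfies*
$$\mathcal J(g)=\varepsilon\,2^{k/2}e(\rho).$$

*Proof.* The formula quantifies existentially over the change of variables in (F3), and takes a disjunction over the block shapes. The change of variables preserves the measure. The integral then factors into $e(g(0))$ and integrals of blocks $aq(\bar x)+\bar b\cdot\bar x$. It suffices to treat one block.

If $a\in\mathbb Z_2$, the integral is 1 when $\bar b$ is integral, and 0 otherwise.

Otherwise write $a=u2^{-h}$, with $u$ a unit and $h\ge1$. A translation by a vector $\bar w$ divisible by $2^h$ multiplies the integral by $e(\bar b\cdot\bar w)$. So the integral vanishes unless $\bar b/a$ is integral.

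In the remaining case the block equals $aq'(\bar x+\bar w)-aq'(\bar w)$ for some integral $\bar w$. For a binary form we take $q'=q$, because its polar form has unit determinant. For $q=x^2$ we take $q'=x^2$ or $q'=x^2+x$, according to the parity of $b/a$. The integral is then $e(-aq'(\bar w))\,\mathcal J(aq')$, with these classical values.

| $q'$ | $\mathcal J(aq')$ |
|---|---|
| $xy$ | $2^{-h}$ |
| $x^2+xy+y^2$ | $(-1)^h2^{-h}$ |
| $x^2+x$ | $1$ for $h=1$; $0$ for $h\ge2$ |
| $x^2$ | $0$ for $h=1$; $2^{-h/2}(1+i^u)$ for even $h$; $2^{(1-h)/2}e(u/8)$ for odd $h\ge3$ |

The first row follows by integrating over $y$. The third follows by shifting $x$ by $2^{h-1}$ when $h\ge2$. In the second row for $h\ge2$, and in the fourth for $h\ge4$, the points with an odd coordinate cancel under shifts by $2^{h-1}$ and $2^{h-2}$ respectively. This lowers $h$ by 2 at the cost of a factor $1/4$ or $1/2$. The smaller values of $h$ are direct calculations.

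Every value has the required form, since $1+i^u=\sqrt2\,e(\pm1/8)$. Every case distinction is first-order: $h=-\operatorname{ord}a$, and the class of $a$ modulo squares determines $u$ modulo 8. ∎

**Lemma 15 (Definable Cancellation).** *For each $m$, the condition $\sum_{j\le m}2^{k_j}e(\rho_j)=0$ is expressed by a computable first-order formula in $\bar k\in\mathbb Z^m$ and $\bar\rho\in\mathbb Q_2^m$.*

*Proof.* We have $e(\rho)=\pm e(\rho')$ exactly when $2(\rho-\rho')\in\mathbb Z_2$, with the plus sign exactly when $\rho-\rho'\in\mathbb Z_2$. Roots of unity of 2-power order that are distinct up to sign are linearly independent over $\mathbb Q$, because each $X^{2^l}+1$ is irreducible. After a finite case split, the condition is therefore a conjunction of equations $\sum\pm2^{k_j}=0$.

A nonempty equation of this kind can hold only if two exponents are equal, since the least exponent cannot occur just once. Two terms with equal exponents either cancel or merge into one term whose exponent is larger by 1. A disjunction over the pair, with induction on the number of terms, gives a formula of the value group. ∎

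*Proof of Theorem 3.* The templates for the first four kinds of array use only equalities and constants from $K$. Lemma 12 therefore stays within the Fourier dialect.

Take one of the resulting identities $\chi\Rightarrow F=0$. Renaming bound indices and expanding gives
$$F=\sum_jc_j\,N^{k_j/2}\,\mathcal J(Q_j/N),$$
with $c_j\in K$ and fixed integers $k_j$. Each $Q_j$ has degree at most 2 in the integration variables. Its coefficients are integer polynomials in the free variables, which we let range over $\mathbb Z_2$.

Our language has no symbol for $2^n$, so we replace it. Call $\nu\in\mathbb Q_2$ *admissible* if $\operatorname{ord}\nu\ge1$ and one of $\nu$, $2\nu$ is a square. Equivalently, $\nu=u2^n$ with $n\ge1$ and $u\equiv1\pmod 8$. Put
$$F_\nu=\sum_jc_j\,2^{k_j\operatorname{ord}(\nu)/2}\,\mathcal J(Q_j/\nu).$$
The map $e(t)\mapsto e(t/u)$ defines an automorphism of the field generated by the roots of unity of 2-power order. It fixes $K$ pointwise and sends $F$ to $F_\nu$. Hence $F=0$ exactly when $F_\nu=0$.

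Multiply $F_\nu$ by a positive integer so that each $c_j$ becomes a sum of eighth roots of unity. Apply Lemma 14, and split cases on the values $\varepsilon$ and on the parities of the exponents. Since $\sqrt2=e(1/8)+e(-1/8)$, each case has the form treated in Lemma 15. So the condition $F_\nu=0$ is first-order.

Finally, let $\chi_\nu$ be $\chi$ with its quantifiers ranging over $\mathbb Z_2$ and with equality read modulo $\nu$. The identity is valid exactly when $\chi_\nu\Rightarrow F_\nu=0$ holds for all admissible $\nu$ and all values of the free variables in $\mathbb Z_2$. Take the conjunction over the finitely many identities and apply (F2). ∎

### 7.3 Limits of the Translation

*Proof of Theorem 4.*

**(a)** The integer value of a word is a kernel. So for every integer polynomial $P$, the expression $P(\bar p)^2-1$ is a term. It is nonnegative at all widths exactly when $P$ has no zero in the natural numbers, which is undecidable [14].

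**(b)** We specify $j$ by a mask parameter equal to $2^j-1$. Start a register in $|p\rangle$ with $p<2^j$. Apply the QFT to $x[0,j)$ and Hadamard gates to $x[j,n)$. The state becomes
$$N^{-1/2}\sum_{y<N}e(py/2^j)\,|y\rangle .$$
The inverse QFT on the whole register turns it into $|2^mp\rangle$, where $m=n-j$. The program thus shifts a word by a symbolic distance.

Take a Turing machine that starts on a blank one-way tape and never moves off its left end. Attach its state to the scanned cell. Let $\mathit{step}$ give the next content of a cell from that cell and its two neighbours. Add a wall symbol $\#$ that never changes and that absorbs a head moving onto it.

The machine halts exactly when there are $j>m\ge2$ and a word $w_0\dots w_{j-1}$ such that:

- $w_0\dots w_m$ is the initial configuration, padded with blanks, between two walls;
- $w_i=\mathit{step}(w_{i-m-1},w_{i-m},w_{i-m+1})$ for $m<i<j$;
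- some $w_i$ carries the halting state.

Encode the letters of $w$ bitwise in parameters $p_1,\dots,p_k<2^j$. Run the shift program on registers holding $1,p_1,\dots,p_k$, and measure them. A DFA that reads the mask, the parameters and the outcomes sees the positions $j$ and $m$, and it sees $w_i$ aligned with $w_{i-m}$. It can therefore check the three conditions.

Let $b$ be the corresponding guard. The post-condition $[b]\,\psi=0$ is valid exactly when the machine does not halt. ∎

## 8 Related Work

***Quantum Proof Systems.*** Qafny [2, 3] and Qbricks [4] verify programs of symbolic width deductively. Our amplitude terms are path sums in the sense of Amy [5], with word-valued summation variables. Chareton, Issa and Péchoux [15] show that a path-sum Hoare logic with full integer arithmetic is undecidable, and Theorem 4(a) is an observation of the same kind.

We take our question from [1], but use none of its theorems. Its measurement rule, as written, adds squared moduli over array entries. This misses interference between entries with the same basis vector, for example after two Hadamard gates on $|0\rangle$. Lemma 5 adds those amplitudes first.

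***Verification for All Widths.*** The closest decision procedures are those of Abdulla et al. [6], who use synchronized weighted tree automata, and Chuklanov [7], who reduces equivalence of circuit generators to zeroness of weighted automata. The use of weighted automata in Section 7.1 is therefore not new, and the closure properties in Lemma 13 are standard [16]. To our knowledge, no earlier decision procedure for all widths also quantifies over oracles under a promise or over unknown unitaries.

Van den Nest [17] simulates circuits of QFTs, automorphisms and quadratic phases over a given finite abelian group. Theorem 3 treats all widths and coefficients together, and it allows quantum conditionals and unknown gates. The study of parametric $p$-adic integrals through definability goes back to Denef [18].

***Array Theories.*** The array property fragment of Bradley, Manna and Sipma [12] has no sums. Section 6.5 uses their projection. A single projection need not preserve the value of a sum, and Lemma 11 shows that some small projection preserves its nonvanishing. Array folds logic [19] counts along arrays, but it does not have products of reads under nested sums.

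***Degree Arguments.*** That amplitudes have low degree in the oracle table is the polynomial method of Beals et al. [20]. Lemma 6 is the usual vanishing of higher finite differences, and Lemma 7 is its familiar consequence for unconstrained tables. Related small-instance arguments are used for equivalence of aggregate queries [21] and of SQL queries [22]. Our contribution to this step is to keep the argument inside a promise, in Lemmas 8–11, and to describe the resulting arrays uniformly in the width.

## 9 Conclusion, Future Work, and Limitations

Exact specifications of loop-free programs in the Hadamard and Fourier dialects can be decided for all widths and all promised oracles. In the Hadamard dialect without ordered arrays, interference, oracles and unknown gates leave the complexity at that of classical bit-vector verification for all widths.

The results have four main limitations.

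- **Loops.** We can check one iteration against an invariant that gives the state as a term, but we do not infer invariants.
- **Exact specifications.** Bounds on success probabilities are outside both dialects, and Theorem 4(a) rules out general inequalities in the first.
- **Cost.** The polynomial-time translation passes through a generic machine encoding. We give no complexity bound for the Fourier dialect, and neither procedure has been implemented.
- **Mixing the dialects.** We have not settled the general case in which QFTs on whole registers of one width are combined with comparisons or bitwise operations. Shor's factoring algorithm and inexact phase estimation are not covered.

Natural next steps are to settle the mixed case and to extend Theorem 3 from moduli $2^n$ to all moduli.

## References

1. L. Li, Z. D. Tagba, A. Potanin. Connecting quantum proof systems and Hoare logic. arXiv:2610.34723, 2026.
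2. L. Li, M. Zhu, R. Cleaveland, A. Nicolellis, Y. Lee, L. Chang, X. Wu. Qafny: a quantum-program verifier. ECOOP 2024.
3. F. Cheng et al. Embedding quantum program verification into Dafny. OOPSLA 2025. doi:10.1145/3763157.
4. C. Chareton, S. Bardin, F. Bobot, V. Perrelle, B. Valiron. An automated deductive verification framework for circuit-building quantum programs. ESOP 2021.
5. M. Amy. Towards large-scale functional verification of universal quantum circuits. QPL 2018.
6. P. A. Abdulla et al. Parameterized verification of quantum circuits. POPL 2026.
7. P. Chuklanov. Parameterized equivalence checking of quantum circuit generators via weighted automata. arXiv:2611.12049, 2026.
8. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
9. J. Ax, S. Kochen. Diophantine problems over local fields II. *Amer. J. Math.* 87, 1965.
10. J. W. S. Cassels. *Rational Quadratic Forms*. Academic Press, 1978.
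11. J. W. Thatcher, J. B. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. *Math. Systems Theory* 2, 1968.
12. A. R. Bradley, Z. Manna, H. B. Sipma. What's decidable about arrays? VMCAI 2006.
13. A. Fröhlich, G. Kovásznai, A. Biere. More on the complexity of quantifier-free fixed-size bit-vector logics with binary encoding. CSR 2013.
14. Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
15. C. Chareton, J. Issa, R. Péchoux. An effective quantum Hoare logic for hybrid quantum programs with unbounded loops. arXiv:2607.08548, 2026.
16. J. Berstel, C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.
17. M. Van den Nest. Efficient classical simulations of quantum Fourier transforms and normalizer circuits over Abelian groups. *Quantum Inf. Comput.* 13, 2013.
18. J. Denef. The rationality of the Poincaré series associated to the $p$-adic points on a variety. *Invent. Math.* 77, 1984.
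19. P. Daca, T. A. Henzinger, A. Kupriyanov. Array folds logic. CAV 2016.
20. R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM* 48, 2001.
21. S. Cohen, Y. Sagiv, W. Nutt. Equivalences among aggregate queries with negation. *ACM Trans. Comput. Log.* 6, 2005.
22. H. Ding, Z. Wang, Z. Jiang, H. Chen, J. Li, R. Piskac. Bound to be complete: efficient verification for SQL equivalence via U-expressions. arXiv:2611.28516, 2026.
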